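\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Ctwo}{\mathbb{C}_2}
\newcommand{\Csk}{\mathbb{C}_{\mathrm{SK}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Wiretapped Commitment Does Not Require Secret-Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In $2$-private wiretapped commitment, Alice commits to a string over a noisy channel, and the eavesdropper Eve may collude with her or with the receiver Bob. We show that this task can be possible where secret-key agreement is not. We give binary-input channels whose secret-key capacity under unlimited public discussion is zero, and whose $2$-private commitment capacity is arbitrarily close to one bit.

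We explain the gap through two exact criteria. Take any finite wiretap channel with positive entries whose channel to Bob has linearly independent rows, and let Eve also see each input with probability $1-\gamma$. Each input has a set of posteriors on Bob's output, one for each output of Eve. Commitment is possible for every $\gamma>0$ if and only if two of these sets have disjoint \emph{convex} hulls. Key agreement is possible for every $\gamma>0$ if and only if two of them have \emph{affine} hulls that do not meet in the open simplex. For the same channels, with collusion allowed during the commit phase, we determine the commitment capacity to first order as $\gamma\to0$. We deduce that this capacity is NP-hard to approximate within any constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Commitment}, due to Blum~\cite{blum}, lets a \emph{committer} Alice fix a string now and show it to a \emph{receiver} Bob later. Bob must not learn the string early, and Alice must not be able to change it. Suppose that Alice submits a sealed bid over a radio link. An \emph{eavesdropper} Eve has one antenna next to Alice, and another that picks up a faint trace of what Bob receives. Eve is willing to sell her recordings to either party. If she hears so much that Alice and Bob cannot share a single secret bit even when both are honest, it is natural to expect that a sealed bid is out of reach too. We show that this expectation is wrong.

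Noise is a resource for both tasks. For secrecy this goes back to Wyner~\cite{wyner} and to Csisz\'ar and K\"orner~\cite{ck}. Maurer~\cite{maurer} and Ahlswede and Csisz\'ar~\cite{ac} added public discussion. Over independent binary symmetric channels, discussion yields a key however small Eve's nonzero noise is. Commitment from noise is due to Cr\'epeau and Kilian~\cite{crk}, and Winter \emph{et al.}~\cite{wni} found its capacity over discrete memoryless channels. Later work treats unfair channels~\cite{dks,cdn} and multiuser channels~\cite{cb}.

Our starting point is the work of Yadav, Mamindlapally and Budkuley~\cite{ymb}. Following a model for oblivious transfer~\cite{mishra}, they defined wiretapped commitment under \emph{$2$-privacy}, where Eve may collude with either party. They proved the upper bound $\max_{P_X}H(X|Y,Z)$ and showed that it is tight for independent binary symmetric channels. They left open the case of dependent noise, in which Eve can tell Alice something about Bob's output. The two tasks separate in precisely this case.

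The other closely related work concerns \emph{bound information}: correlations that cost secret bits to create but yield none~\cite{gw}. Pauwels, Gisin and Renner~\cite{pgr} recently proved that it exists, using the less-noisy criterion of~\cite{ga,ggk}; see also~\cite{sbe}. Our zero-key proofs use the same criterion. Our results give bound information a cryptographic use, much as~\cite{hhho} did for bound entanglement. We know of no earlier channel that has zero secret-key capacity and supports $2$-private commitment.

Our contributions are as follows. Call a finite wiretap channel \emph{regular} if all its entries are positive and its channel to Bob has linearly independent rows.
\begin{itemize}
\item We decide which regular channels support commitment, and which support key agreement, against every imperfect erasure tap on Alice (Theorem~\ref{thm:dich}). An arbitrarily faint view of Bob's output can destroy the second property while leaving the first intact.
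\item For every regular channel, we find the $2$-private capacity to first order in the erasure probability of the tap (Theorem~\ref{thm:cap}). The converse covers all interactive commit phases. The formula is combinatorial, and it implies NP-hardness of approximation.
\item We give explicit binary-input channels with zero secret-key capacity and commitment capacity arbitrarily close to one bit (Theorem~\ref{thm:binary}).
\end{itemize}

\textbf{Organization of the paper:} Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} concludes. Three lemmas are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

Alphabets are finite and logarithms are to base $2$. We write $X^n=(X_1,\dots,X_n)$ and $X_i^n=(X_i,\dots,X_n)$. The binary entropy function is $h_2$, the Hamming distance is $d_H$, and the statistical distance is $\|P-Q\|$. For $u,\pi\in\mathbb{R}^{\cY}$, let $\ip{u}{\pi}=\sum_yu(y)\pi(y)$. A hash family with $\ell$-bit outputs is \emph{$2$-universal} if any two distinct inputs collide with probability at most $2^{-\ell}$.

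\begin{definition}[Less noisy]
Let $E$ and $J$ be the outputs of two channels with input $(X,Y)$. Then $E$ is \emph{less noisy} than $J$ if $I(D;J)\le I(D;E)$ for every joint law of $(D,X,Y)$.
\end{definition}

The following test is a form of the criteria in~\cite{vandijk,mp}. Its proof is in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Suppose that for every positive input law $Q$ and every real function $f$ there is a real function $\psi$ such that
\[
\bbE[\psi(E)|x,y]=\bbE[f(J)|x,y]\quad\text{for all }x,y,
\]
and $\Var_Q\psi(E)\le\Var_Qf(J)$. Then $E$ is less noisy than $J$.
\end{lemma}

\section{System Model and Problem Description}\label{sec:model}

A wiretap channel $W(y,z|x)$ is memoryless. It takes $X$ from Alice and gives $Y$ to Bob and $Z$ to Eve. Let $N=|\cX|\ge2$. We write $W_x$ for the law of $Y$ given $X=x$, and $W(z|x)$ for Eve's marginal. Thus $W$ is regular if $W(y,z|x)>0$ everywhere and the vectors $W_x$ are linearly independent. Linear independence implies the usual non-redundancy condition~\cite{wni,cb}.

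\begin{definition}[Tapped channel]
For $0<\gamma\le1$, the channel $W^\gamma$ gives $Y$ to Bob and $E=(Z,\hat X)$ to Eve. Here $\hat X=\bot$ with probability $\gamma$, independently of everything else, and $\hat X=X$ otherwise.
\end{definition}

The case $\gamma=1$ is $W$ itself. Any independent tap on $X$ that has an output common to all inputs is a degraded version of $\hat X$ for some $\gamma>0$. So a task is possible against every such tap if and only if it is possible over every $W^\gamma$.

\begin{definition}[Commitment protocol~\cite{ymb}]
In an $(n,R)$-protocol, Alice holds a uniform string $C$ of $nR$ bits. Alice and Bob have private randomness $K_A$ and $K_B$.

(a) Commit phase: Alice uses the channel $n$ times. Before, between and after these uses, the parties may exchange any finite number of authenticated public messages. With $M$ the transcript, the views are $V_A=(C,K_A,X^n,M)$, $V_B=(K_B,Y^n,M)$ and $V_E=(E^n,M)$.

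(b) Reveal phase: Alice announces a pair $(\tilde c,\tilde x^n)$. Bob accepts or rejects it according to a test $T(\tilde c,\tilde x^n,V_B)$.
\end{definition}

A cheating party may deviate arbitrarily, and receives $E_i$ from Eve immediately after the $i$-th channel use.

\begin{definition}[Security under $2$-privacy]
A protocol is
\begin{itemize}
\item \emph{$\epsilon$-sound} if, with both parties honest, Bob rejects $(C,X^n)$ with probability at most $\epsilon$;
\item \emph{$\epsilon$-concealing} if $I(C;V_B,V_E)\le\epsilon$ for every cheating Bob;
\item \emph{$\epsilon$-binding} if no cheating Alice can, with probability above $\epsilon$, produce two pairs with different strings $\tilde c$ that both pass Bob's test.
\end{itemize}
\end{definition}

Concealment includes secrecy from Eve alone. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some $(n,R)$-protocol has all three properties. The supremum of achievable rates is the $2$-private capacity $\Ctwo$.

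\begin{remark}
One could instead let Eve hand over her view only after the commit phase. All our results hold in that model too, except that the bound~\eqref{eq:slope} and Corollary~\ref{cor:np} use collusion during the commit phase.
\end{remark}

\begin{definition}[Secret-key capacity~\cite{maurer,ac}]
Honest Alice and Bob use the same resources and compute $nR$-bit keys $K$ and $K'$. The capacity $\Csk$ is the supremum of rates $R$ for which one can have $H(K)\ge nR-o(n)$, $\bbP(K\ne K')\to0$ and $I(K;V_E)=o(n)$.
\end{definition}

\section{Main Results}\label{sec:results}

For $W(z|x)>0$, let
\[
\pi_{x,z}(y)=W(y,z|x)/W(z|x).
\]
This is what Alice and Eve together know about Bob's output. Let $\Delta_x$ be the convex hull of $\{\pi_{x,z}\}_z$. Let $\Lambda_x$ be the set of strictly positive vectors in the affine hull of $\{\pi_{x,z}\}_z$. For regular $W$ we have $\Delta_x\subseteq\Lambda_x$.

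\begin{theorem}[Commitment versus key agreement]\label{thm:dich}
Let $W$ be regular.
\begin{enumerate}[(a)]
\item If $\Delta_x\cap\Delta_{x'}=\emptyset$ for some $x,x'$, then $\Ctwo(W^\gamma)>0$ for every $\gamma>0$. Otherwise $\Ctwo(W^\gamma)=0$ for all small enough $\gamma$.
\item If $\Lambda_x\cap\Lambda_{x'}=\emptyset$ for some $x,x'$, then $\Csk(W^\gamma)>0$ for every $\gamma>0$. Otherwise $\Csk(W^\gamma)=0$ for all small enough $\gamma$.
\end{enumerate}
In each zero-capacity case, not even one bit can be committed (respectively, agreed upon) with vanishing error and leakage.
\end{theorem}

To state the capacity, we describe the ways in which Alice can misreport her inputs without changing anything that Bob can observe.

\begin{definition}[Relabelling]
A \emph{relabelling} on a nonempty set $\cA\subseteq\cX$ is a stochastic kernel $k(a|x,z)$, with $a,x\in\cA$, such that
\begin{equation}\label{eq:relabel}
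\sum_{x\in\cA}\sum_zW(y,z|x)\,k(a|x,z)=W_a(y)
\end{equation}
for all $a\in\cA$ and all $y$. Inputs $x$ and $a$ are \emph{linked} in $\cA$ if $W(z|x)k(a|x,z)>0$ for some relabelling $k$ and some $z$. Let $\varphi_\cA(x)$ be the connected component of $x$ in the undirected graph of links, and put
\[
\Gamma(W)=\max_{\cA}\ \max_{P_X\text{ on }\cA}H(\varphi_\cA(X)|Y,Z).
\]
\end{definition}

\begin{theorem}[Capacity under $2$-privacy]\label{thm:cap}
If the vectors $W_x$ are linearly independent, then for every $0<\gamma\le1$,
\begin{equation}\label{eq:bounds}
\gamma\,\Gamma(W)\le\Ctwo(W^\gamma)\le\gamma\max_{P_X}H(X|Y,Z).
\end{equation}
The bounds coincide when no two distinct inputs are linked in $\cX$. If $W$ is regular, then as $\gamma\to0$,
\begin{equation}\label{eq:slope}
\Ctwo(W^\gamma)=\gamma\,\Gamma(W)+O\big(\gamma^{6/5}\log(1/\gamma)\big),
\end{equation}
where the implied constant depends only on $W$.
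\end{theorem}

The upper bound in~\eqref{eq:bounds} is that of~\cite{ymb}.

When $Y-X-Z$ is a Markov chain, $\Delta_x=\Lambda_x=\{W_x\}$ for regular $W$, and both tasks survive every tap. This agrees with~\cite{maurer} and~\cite{ymb}. A slight dependence between the two noises changes the convex hulls only slightly, but it can make the affine hulls fill the simplex.

\begin{corollary}[Commitment from bound information]\label{cor:generic}
Fix strictly positive, linearly independent laws $W_x$. Let $W$ be any regular channel with these marginals such that each matrix $W(\cdot,\cdot|x)$ has rank $|\cY|$ and each $\pi_{x,z}$ is close enough to $W_x$. Then for all small enough $\gamma$,
\[
\Csk(W^\gamma)=0<\Ctwo(W^\gamma)=\gamma\max_{P_X}H(X|Y,Z).
\]
For these $\gamma$ and every positive $P_X$, the source $(X,Y,E)$ has bound information: its key rate is zero and its intrinsic information is positive.
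\end{corollary}

For example, $Z$ may be $Y$ passed through a very noisy, but not useless, symmetric channel. For the degraded binary channel of~\cite{ymb} there is a sharp threshold.

\begin{corollary}[Degraded binary symmetric channel]\label{cor:dbsbc}
Let $X\to Y$ be a BSC$(p)$ and $Y\to Z$ a BSC$(\theta)$, with $0<p,\theta<1/2$. Then $\Csk(W^\gamma)=0$ for all small enough $\gamma$. If $\theta>p$, then $\Ctwo(W^\gamma)=\gamma h_2(p)$ for every $\gamma$. If $\theta\le p$, then $\Ctwo(W^\gamma)=0$ for all small enough $\gamma$.
\end{corollary}

The separation is not confined to low rates.

\begin{theorem}[Nearly one bit with no key]\label{thm:binary}
Let $0<\rho<1/64$ and $\gamma=1-8\sqrt\rho$. Let $X\to Y$ be a BSC$(\frac{1-\rho}2)$. If $Y=X$, let $Z$ be Bernoulli$(\rho)$; otherwise let $Z=0$. Then $\Csk(W^\gamma)=0$, while
\[
\Ctwo(W^\gamma)=\gamma(1-\rho)\Big(1+\frac\rho2\Big)h_2\Big(\frac1{2+\rho}\Big),
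\]
which tends to $1$ as $\rho\to0$.
\end{theorem}

Without an eavesdropper, the commitment capacity is the value of a concave maximization~\cite{wni}. Collusion changes the nature of the problem.

\begin{corollary}[Hardness]\label{cor:np}
Given a finite wiretap channel with rational entries, it is NP-hard to approximate $\Ctwo$ within any constant factor.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Two tools for the converses}

Take an honest run of a protocol, and attach variables $S_1,\dots,S_n$ that do not affect it. Let $\Pi_i$ consist of $S^{i-1}$ and the messages sent before the $i$-th channel use. Draw $S_i$ from $(X_i,Y_i,\Pi_i)$ with fresh randomness. We call $S^n$ \emph{decoupling} if
\begin{equation}\label{eq:dec}
\bbP(S_i=s,Y_i=y\,|\,X_i=x,\Pi_i=t)=\kappa_t(s|x)\,\pi_s(y)
\end{equation}
for some kernels $\kappa_t$ and laws $\pi_s$. The next lemma is the standard resampling argument against noiseless commitment (cf.~\cite{dks}).

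\begin{lemma}\label{lem:dec}
Let $S^n$ be decoupling.
\begin{enumerate}[(i)]
\item At every point of the run, the views of Alice and Bob are independent given the messages and the variables $S_i$ so far.
\item Suppose the protocol is $\epsilon$-sound and $\epsilon$-binding, and a cheating Alice can generate $S^n$ so that $(S^n,V_B)$ has its honest law. Let $C'$ be a conditionally independent copy of $C$ given $(S^n,M)$. Then $\bbP(C'\ne C)\le3\epsilon$, and
\begin{equation}\label{eq:fano}
H(C|S^n,M)\le1+3\epsilon nR.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the messages and the $S_i$. By~\eqref{eq:dec}, every factor of the joint probability involves only Alice's variables or only Bob's. This proves (i).

For (ii), Alice draws two independent samples of $V_A$ given $(S^n,M)$ and opens both. By (i), each sample has the honest joint law with $V_B$. So both openings pass with probability at least $1-2\epsilon$. By binding, their strings differ with probability at most $3\epsilon$. Fano's inequality gives~\eqref{eq:fano}.
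\end{proof}

Taking $S_i=X_i$ recovers the upper bound in~\eqref{eq:bounds}:
\begin{align*}
nR&\le\epsilon+H(C|V_B,V_E)\\
&\le\epsilon+H(X^n|Y^n,E^n)+H(C|X^n,M)\\
&\le\epsilon+n\gamma\max_{P_X}H(X|Y,Z)+1+3\epsilon nR.
\end{align*}

The second tool is the telescoping identity of~\cite{ck}, used for key agreement in~\cite{ga} and for commitment in~\cite{cdn}. For any $D,F,S^n,B^n$, and with $U_i=(F,S^{i-1},B_{i+1}^n)$,
\begin{multline}\label{eq:hybrid}
I(D;F,S^n)-I(D;F,B^n)\\
=\sum_{i=1}^n\big[I(D;S_i|U_i)-I(D;B_i|U_i)\big].
\end{multline}

\subsection{Converse analysis for Theorem~\ref{thm:dich}}\label{sec:conv1}

The following lemma is where the two kinds of hull enter. Its proof is in Appendix~\ref{app:J}.

\begin{lemma}\label{lem:J}
Let $W$ be regular, with $\Lambda_x\cap\Lambda_{x'}\ne\emptyset$ for all $x,x'$. Then there are $\gamma_0>0$ and a channel from $(X,Y)$ to $J$ such that
\begin{enumerate}[(i)]
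\item $\bbP(J=j,Y=y|X=x)$ has the form $\kappa(j|x)\pi_j(y)$;
\item $E$ is less noisy than $J$ whenever $\gamma\le\gamma_0$.
\end{enumerate}
If moreover $\Delta_x\cap\Delta_{x'}\ne\emptyset$ for all $x,x'$, then $J$ can be chosen to be a randomized function of $(X,Z)$.
\end{lemma}

Let $\gamma\le\gamma_0$, and attach $J^n$ to an honest run. By (i), it is decoupling. Let $D$ and $F$ be any functions of $(V_A,V_B)$, and apply~\eqref{eq:hybrid} with $S_i=J_i$ and $B_i=E_i$. Given $(X_i,Y_i)$, both $J_i$ and $E_i$ are independent of $(D,U_i)$. By (ii), every term of the sum is nonpositive. Hence
\begin{equation}\label{eq:replace}
I(D;F,J^n)\le I(D;F,E^n).
\end{equation}

\emph{Key agreement.} For any protocol and any $n$,
\begin{align}
H(K)&=I(K;M,J^n)+H(K|M,J^n)\notag\\
&\stackrel{(a)}{\le}I(K;V_E)+H(K|M,J^n)\notag\\
&\stackrel{(b)}{\le}I(K;V_E)+H(K|K').\label{eq:nokey}
\end{align}
Here (a) is~\eqref{eq:replace}. Step (b) holds because $K$ and $K'$ are independent given $(M,J^n)$, by Lemma~\ref{lem:dec}(i). By Fano's inequality, $\Csk(W^\gamma)=0$, and a single secret bit is impossible as well.

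\emph{Commitment.} Suppose that all pairs of convex hulls meet. Alice runs the commit phase honestly, then obtains $Z^n$ from Eve and computes $J^n$. So Lemma~\ref{lem:dec}(ii) applies, and $\bbP(C'=C)\ge1-3\epsilon$.

On the other hand,~\eqref{eq:replace} and concealment give $I(C;M,J^n)\le\epsilon$. If $C$ has at least one bit, Pinsker's inequality gives $\bbP(C'=C)\le\frac12+\sqrt\epsilon$. The two bounds contradict each other for $\epsilon\le1/16$.

\subsection{Converse analysis for Theorem~\ref{thm:cap}}\label{sec:conv2}

Let $W$ be regular, and let $w$ be its smallest entry. The relabellings on $\cA$ form a convex set that contains the identity. So for each $\cA$ we can fix one relabelling $k_\cA$ that exhibits every link and has $k_\cA(x|x,z)>0$ for all $x,z$. Let $k_0$ be the smallest positive entry of these kernels. We prove that if
\begin{equation}\label{eq:range}
0<\tau\le\frac1{4N}\qquad\text{and}\qquad\gamma\le\frac{w^2k_0\tau^5}{N^32^N},
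\end{equation}
then
\begin{equation}\label{eq:explicit}
\Ctwo(W^\gamma)\le\gamma\,(\Gamma(W)+\xi),
\end{equation}
where $\xi=h_2(2N\tau)+2N\tau\log N+\tau$. Choosing $\tau$ of order $\gamma^{1/5}$ then gives the upper bound in~\eqref{eq:slope}.

We describe one attack by each party, and represent both by variables attached to a single honest run.

\emph{Step 1: Bob's attack.} Let $\nu$ be the uniform law on $\cY$. Bob runs his honest program on fabricated outputs. If $\hat X_i=\bot$, he draws the output from $\nu$. If $\hat X_i=x$, he draws it from $(W_x-\gamma\nu)/(1-\gamma)$, which is a law because $\gamma\le w$. He keeps the true channel outputs on the side as $O_i$.

The fabricated output has law $W_x$ given $X_i=x$, so the run has the honest distribution. From now on $Y_i$ denotes the output fed to Bob's honest program. The coalition also holds $B_i=(\hat X_i,O_i)$. Given the run, the variables $\hat X_i$ and $O_i$ are all independent, with $O_i\sim W(\cdot,\cdot|X_i)$ and
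\begin{equation}\label{eq:erase}
\bbP(\hat X_i=\bot|X_i=x,Y_i=y)=\gamma\nu(y)/W_x(y).
\end{equation}
Concealment gives
\begin{equation}\label{eq:conceal}
I(C;V_B,B^n)\le\epsilon.
\end{equation}

\emph{Step 2: Alice's attack.} We define $S^n$ recursively, independently of $B^n$ given the run. Let $P_t$ be the law of $X_i$ given $\Pi_i=t$. Write
\[
P_t=\sum_\cA\lambda_\cA\,\mathrm{Unif}(\cA),
\]
where $\lambda_\cA\ge\tau2^{-N}$ for every nonempty $\cA\subseteq\{x:P_t(x)\ge\tau\}$. Such weights exist: give each of these sets weight $\tau2^{-N}$, and put the remainder on singletons. For $s=(\cA,x,z)$ with $x\in\cA$ and $\lambda_\cA>0$, set $\pi_s=\pi_{x,z}$ and
\begin{equation}\label{eq:kappa}
\kappa_t(s|a)=\frac{\lambda_\cA W(z|x)\,k_\cA(a|x,z)}{|\cA|\,P_t(a)},\qquad a\in\cA,
\end{equation}
with $\kappa_t(s|a)=0$ for $a\notin\cA$. By~\eqref{eq:relabel}, $\sum_s\kappa_t(s|a)\pi_s=W_a$ whenever $P_t(a)>0$. So we may draw $S_i=s$ with probability $\kappa_t(s|X_i)\pi_s(Y_i)/W_{X_i}(Y_i)$. This makes $S^n$ decoupling.

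A cheating Alice generates $S^n$ as follows. She keeps only the messages and the $S_i$ so far, and draws each of her messages from its honest conditional law given this history. At a channel use she draws $\cA$ from $\lambda$, sends a uniform $x\in\cA$, learns $z$ from Eve, and records $S_i=(\cA,x,z)$. This value has probability
\[
\lambda_\cA W(z|x)/|\cA|=\sum_aP_t(a)\kappa_t(s|a),
\]
and given it, Bob's output has law $\pi_s$. By Lemma~\ref{lem:dec}(i), each of these moves has the same conditional law, given the history and Bob's view, as in the honest run. Thus $(S^n,V_B)$ has its honest law, and~\eqref{eq:fano} holds.

\emph{Step 3: Reduction to one letter.} Let $U_i=(V_B,S^{i-1},B_{i+1}^n)$. It determines $Y_i$ and $\Pi_i$. So both $S_i$ and $B_i$ are independent of $C$ given $(X_i,U_i)$. Combining~\eqref{eq:fano}, \eqref{eq:conceal} and~\eqref{eq:hybrid} therefore gives
\begin{multline}\label{eq:sum}
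(1-3\epsilon)nR-1-\epsilon\\
\le\sum_{i=1}^n\big[I(C;X_i|B_i,U_i)-I(C;X_i|S_i,U_i)\big].
\end{multline}
Fix $i$ and drop it from the notation. A star denotes conditioning on $\hat X=\bot$, an event of probability $\gamma$. Then
\begin{equation}\label{eq:first}
I(C;X|B,U)=\gamma\,I^*(C;X|O,U).
\end{equation}
By~\eqref{eq:erase}, $\bbP^*$ has density $\nu(Y)/W_X(Y)\le1/w$ with respect to $\bbP$. This density depends only on $(X,U)$. So the law $p_{x,u}$ of $C$ given $(X,U)=(x,u)$ is the same under both measures. Under either measure,
\[
I(C;X|S,U)=\min_q\bbE\,D(p_{X,U}\|q_{S,U}).
\]
It follows that
\begin{equation}\label{eq:second}
I(C;X|S,U)\ge w\,I^*(C;X|S,U).
\end{equation}

\emph{Step 4: The one-letter bound.} For a value $u$ with history $t$, let
\[
\cA_u=\{x:\ P_t(x)\ge\tau,\ \bbP^*(X=x|U=u)\ge\tau\}.
\]
The erasure is independent of $(\Pi,X)$, so $\bbP^*(X\notin\cA_U)\le2N\tau$. Let $\Phi$ record whether $X\in\cA_U$, together with $\varphi_{\cA_U}(X)$ if so and $X$ if not. Let $d_u$ be the largest value of $\|p_{x,u}-p_{x',u}\|$ over $x,x'$ in a common component of $\cA_u$, with $d_u=0$ if $\cA_u$ is empty. Then
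\begin{align}
I^*(C;X|O,U)&\stackrel{(a)}{\le}H^*(\Phi|O,U)+I^*(C;X|\Phi,U)\notag\\
&\stackrel{(b)}{\le}\Gamma(W)+\xi-\tau+I^*(C;X|\Phi,U)\notag\\
&\stackrel{(c)}{\le}\Gamma(W)+\xi-\tau+2\bbE^*d_U/\tau\notag\\
&\stackrel{(d)}{\le}\Gamma(W)+\xi+\bbE^*d_U^2/\tau^3.\label{eq:gain}
\end{align}
Here,
\begin{enumerate}[(a)]
\item holds because $\Phi$ is a function of $(X,U)$, and $O$ depends on $(C,X,U)$ only through $X$.
\item follows by splitting on the event $X\in\cA_U$ and using the definition of $\Gamma(W)$ for each $u$.
\item holds because the mixture $\bar p$ of the $p_{x,u}$ over a component satisfies $\bar p\ge\tau p_{x,u}$. The inequality $\ln r\le r-1$ then gives $D(p_{x,u}\|\bar p)\le2\|p_{x,u}-\bar p\|/\tau$.
\item uses $2d/\tau\le\tau+d^2/\tau^3$.
\end{enumerate}

Suppose $d_u>0$. By the triangle inequality along a path of links, there are $x,a\in\cA_u$ and $z$ with $k_{\cA_u}(a|x,z)>0$ and $\|p_{x,u}-p_{a,u}\|\ge d_u/N$. Put $s=(\cA_u,x,z)$. By~\eqref{eq:kappa} and the definition of $\cA_u$, both $\bbP^*(X=x,S=s|u)$ and $\bbP^*(X=a,S=s|u)$ are at least $wk_0\tau^2/(N2^N)$. By Pinsker's inequality, for every $q$,
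\[
D(p_{x,u}\|q)+D(p_{a,u}\|q)\ge\|p_{x,u}-p_{a,u}\|^2.
\]
Therefore
\begin{equation}\label{eq:loss}
I^*(C;X|S,U)\ge\frac{wk_0\tau^2}{N^32^N}\,\bbE^*d_U^2.
\end{equation}
By~\eqref{eq:range} and \eqref{eq:first}--\eqref{eq:loss}, each term of~\eqref{eq:sum} is at most $\gamma(\Gamma(W)+\xi)$. This proves~\eqref{eq:explicit}.

\subsection{Achievability for commitment}\label{sec:ach}

Assume only that the $W_x$ are linearly independent. Fix $\cA$ and a law $P_X$ on $\cA$. Write $\varphi=\varphi_\cA$, extend it arbitrarily to $\cX$, and apply it to strings letter by letter. Bob's test uses the following scores, constructed in Appendix~\ref{app:score}.

\begin{lemma}\label{lem:score}
There are vectors $u_a\in\mathbb{R}^\cY$ for $a\in\cA$, and numbers $b(x,z)$, such that for all $a\in\cA$, $x\in\cX$ and $z$ with $W(z|x)>0$,
\begin{gather}
\ip{u_a}{W_a}=0,\qquad\textstyle\sum_{z'}W(z'|x)\,b(x,z')=0,\label{eq:means}\\
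\ip{u_a}{\pi_{x,z}}\le b(x,z)-\one\{\varphi(a)\ne\varphi(x)\}.\label{eq:gap}
\end{gather}
\end{lemma}

Let $R=\gamma H(\varphi(X)|Y,Z)-3\beta$ for a small $\beta>0$. Choose $\alpha\in(0,1/6)$ with $h_2(3\alpha)+3\alpha\log N\le\beta/3$. The hashing steps below are those of~\cite{dks,cdn,ymb}, applied to $\varphi(X^n)$. The score test takes the place of their Hamming-distance test.

$\bullet$ \emph{Commit Phase:}

\noindent(C1). Alice sends $X^n$, drawn i.i.d.\ from $P_X$.

\noindent(C2). Bob sends a random $2$-universal hash function $G$ with $n\beta$ output bits.

\noindent(C3). Alice replies with $G(\varphi(X^n))$.

\noindent(C4). Alice picks a random $2$-universal hash function $\mathrm{Ext}$ with $nR$ output bits. She sends $\mathrm{Ext}$ and $C\oplus\mathrm{Ext}(\varphi(X^n))$.

$\bullet$ \emph{Reveal Phase:}

\noindent(R1). Alice announces $\tilde c$ and $\tilde x^n\in\cA^n$.

\noindent(R2). Bob accepts if $\sum_iu_{\tilde x_i}(Y_i)\ge-n\alpha$ and the pair reproduces Alice's messages in (C3) and (C4).

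\smallskip
[1] \underline{\emph{$\epsilon$-sound:}} In an honest run, the terms $u_{X_i}(Y_i)$ are i.i.d.\ with mean zero, by~\eqref{eq:means}. Hoeffding's inequality applies.

[2] \underline{\emph{$\epsilon$-concealing:}} We have $H(\varphi(X)|Y,E)=R+3\beta$. By Hoeffding's inequality, the conditional probability of $\varphi(X^n)$ given $(Y^n,E^n)$ is at most $2^{-n(R+2\beta)}$, outside an event of exponentially small probability. However Bob chooses $G$, the reply in (C3) lowers the average min-entropy by at most $n\beta$ bits. By the leftover hash lemma~\cite{dors}, the pad in (C4) is exponentially close to uniform and independent of the rest of $(V_B,V_E)$. Since $C$ has $O(n)$ bits, continuity of entropy gives $I(C;V_B,V_E)\to0$.

[3] \underline{\emph{$\epsilon$-binding:}} Now let $X^n$ be the inputs that a cheating Alice actually sends. By~\eqref{eq:means}, the terms $b(X_i,Z_i)$ are bounded martingale differences, even if each input depends on Eve's earlier outputs. By Azuma's inequality, their sum is at most $n\alpha$ except with exponentially small probability.

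Bob's only message is independent of $Y^n$. So, given the whole view of Alice and Eve, the $Y_i$ are independent with laws $\pi_{X_i,Z_i}$. Let $\tilde x^n$ be an opening chosen from that view. By Hoeffding's inequality and~\eqref{eq:gap}, except with exponentially small probability,
\[
\sum_iu_{\tilde x_i}(Y_i)\le2n\alpha-d_H(\varphi(\tilde x^n),\varphi(X^n)).
\]
If Bob accepts, then $\varphi(\tilde x^n)$ lies in the Hamming ball of radius $3n\alpha$ around $\varphi(X^n)$. This ball is fixed before $G$ is drawn, and it has at most $2^{n\beta/3}$ elements. So $G$ is injective on it except with probability $2^{-n\beta/3}$. In that case two accepted openings have the same $\varphi(\tilde x^n)$, and hence the same $\tilde c$.

\smallskip
This proves the lower bound in~\eqref{eq:bounds}. If no distinct inputs are linked in $\cX$, then $\varphi_\cX$ is injective and the two bounds agree. Theorem~\ref{thm:cap} follows.

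For Theorem~\ref{thm:dich}(a), take $\cA=\{x,x'\}$ with $\Delta_x\cap\Delta_{x'}=\emptyset$. Condition~\eqref{eq:relabel} reads
\[
\sum_zW(y,z|x)k(x'|x,z)=\sum_zW(y,z|x')k(x|x',z).
\]
If the two sides were nonzero, normalizing them would give a point of $\Delta_x\cap\Delta_{x'}$. So $x$ and $x'$ are not linked in $\cA$. Since $W$ has positive entries, $\Gamma(W)>0$.

\subsection{Achievability for key agreement}

Let $\Lambda_x\cap\Lambda_{x'}=\emptyset$, and let $\cL_x$ be the linear span of $\{\pi_{x,z}\}_z$. Then $\cL_x\cap\cL_{x'}$ contains no strictly positive vector. By Stiemke's lemma, some nonzero $v\ge0$ is orthogonal to this subspace. Write $v=g+g'$ with $g\perp\cL_x$ and $g'\perp\cL_{x'}$. For every $z$,
\begin{equation}\label{eq:stiemke}
\ip{g}{\pi_{x,z}}=0,\qquad\ip{g}{\pi_{x',z}}=\ip{v}{\pi_{x',z}}.
\end{equation}
Also, $v$ has positive inner product with every posterior.

Alice sends uniform inputs from $\{x,x'\}$. For small $\delta>0$, Bob publicly keeps each sample with probability proportional to $v(Y)+\delta$. From each kept sample he draws $D\in\{\pm1\}$ with mean $\zeta g(Y)/(v(Y)+\delta)$, where $\zeta>0$ is small. Everything below is conditioned on keeping the sample. We have $\bbE[D|X,E]=\zeta m(X,Z)$, where
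\[
m(X,Z)=\frac{\ip{g}{\pi_{X,Z}}}{\ip{v}{\pi_{X,Z}}+\delta}.
\]
Expanding the binary entropy around $1/2$ gives
\begin{multline*}
I(D;X)-I(D;E)\\
=\frac{\zeta^2}{2\ln2}\big(\Var\bbE[m|X]-\Var\bbE[m|E]\big)+O(\zeta^4).
\end{multline*}
As $\delta\to0$, we have $m\to\one\{X=x'\}$ by~\eqref{eq:stiemke}, and the law of $(X,Z)$ tends to a law with full support on $\{x,x'\}\times\mathcal Z$. So the bracket tends to $\gamma\,\bbE\Var(\one\{X=x'\}|Z)>0$.

Fix $\delta$, and then $\zeta$, so that $I(D;X)>I(D;E)$. This difference is an achievable key rate per kept sample, using one-way discussion from Bob~\cite{maurer,ac}. This completes the proof of Theorem~\ref{thm:dich}.

\subsection{Proof of Theorem~\ref{thm:binary}}

Take $X,Y\in\{\pm1\}$. Given $X=x$, the probability that $Y=x$ is $1$ if $Z=1$, and $(1+\rho)/(2+\rho)$ if $Z=0$. Both values exceed $1/2$. So the two convex hulls are disjoint and the inputs are not linked. By~\eqref{eq:bounds}, the capacity is $\gamma\max H(X|Y,Z)$. We have $H(X|Y,Z)\le H(X\cdot Y|Z)$, with equality for uniform $X$. Since $\bbP(Z=0)=(1-\rho)(1+\rho/2)$, this gives the stated formula.

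For the key, put $\sigma=\rho^{1/4}$ and $\sigma'=\rho^{3/4}$. Define $J\in\{\pm1\}$ by
\[
\bbP(J=j,Y=y|X=x)=\tfrac14(1+\sigma xj)(1+\sigma'jy).
\]
This has the correct $Y$-marginal, and it is decoupling. We have $\bbE[J|x,y]=x\,m_{xy}$, where $m_{\pm1}=(\sigma\pm\sigma')/(1\pm\rho)$. Note that $0\le m_{-1}\le m_1\le2\sigma$ and
\[
d:=m_1-m_{-1}=\frac{2\sigma'(1-\sigma^2)}{1-\rho^2}\le2\sigma'.
\]
Let $\psi(E)=0$ if $\hat X=\bot$, and otherwise let
\[
\psi(E)=\hat X\,(m_{-1}+dZ/\rho)/(1-\gamma).
\]
Then $\bbE[\psi|x,y]=\bbE[J|x,y]$, and
\[
\bbE[\psi^2|x,y]\le\frac{m_1^2+d^2/\rho}{1-\gamma}\le\frac{4\sqrt\rho+4\sqrt\rho}{8\sqrt\rho}=1.
\]
Since $J^2=1$, we get $\Var_Q\psi\le\Var_QJ$ for every $Q$. Every function of $J$ is affine in $J$, so $E$ is less noisy than $J$ by Lemma~\ref{lem:var}. The derivation of~\eqref{eq:nokey} uses only this fact and decoupling. Hence $\Csk(W^\gamma)=0$.

\subsection{Proofs of the corollaries}

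\emph{Corollary~\ref{cor:generic}.} By the rank condition, every $\Lambda_x$ is the whole open simplex. So Theorem~\ref{thm:dich}(b) gives zero key capacity, and hence zero key rate for every input law.

Choose vectors $u_a$ with $\ip{u_a}{W_x}=\one\{a=x\}$. When the posteriors are close enough to the $W_x$, we have $\ip{u_x-u_a}{\pi_{x,z}}>0$ for all $a\ne x$. By~\eqref{eq:relabel}, every relabelling on $\cX$ satisfies
\[
\sum_{x,z,a}W(z|x)k(a|x,z)\ip{u_x-u_a}{\pi_{x,z}}=0.
\]
So it is the identity, and the bounds in~\eqref{eq:bounds} agree.

The intrinsic information~\cite{mw} is the infimum of $I(X;Y|\bar E)$ over channels $E\to\bar E$, and this infimum is attained~\cite{crw}. Suppose it is zero. Take a value $\bar e$ that can arise from some $(z,\bot)$. It is possible under every input. The law of $Y$ given $(x,\bar e)$ lies in $\Delta_x$ and does not depend on $x$. But $u_x-u_a$ is positive on $\Delta_x$ and negative on $\Delta_a$, a contradiction.

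\emph{Corollary~\ref{cor:dbsbc}.} Both matrices $W(\cdot,\cdot|x)$ have rank $2$, which gives the claim about keys. The largest posterior probability that $Y\ne X$ is
\[
\frac{p(1-\theta)}{p(1-\theta)+(1-p)\theta}.
\]
This is below $1/2$ if and only if $\theta>p$. By symmetry, that is exactly when $\Delta_0$ and $\Delta_1$ are disjoint. Apply Theorems~\ref{thm:dich} and~\ref{thm:cap}, with $\max H(X|Y,Z)=h_2(p)$.

\emph{Corollary~\ref{cor:np}.} Take a graph on $N\ge4$ vertices with independence number $\iota$. Let $\cX$ be its vertex set, and let $\cY$ consist of its vertices and edges. For $j\in\cY$, let $q_j$ be the equal mixture of the uniform law and the point mass at $j$. These laws are linearly independent.

Let $Z$ be a uniform vertex, independent of $X$. Set $\pi_{x,z}=q_{\{x,z\}}$ if $\{x,z\}$ is an edge, and $\pi_{x,z}=q_x$ otherwise. The law $q_x$ occurs only in $W_x$, so $W$ is regular, with $w\ge1/(2N^3)$.

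Expand~\eqref{eq:relabel} in the basis $(q_j)$. For $a\ne x$, it shows that $k(a|x,z)>0$ forces $z=a$ and $\{x,a\}$ to be an edge. Conversely, set $k(a|x,a)=1/2$ on all edges inside $\cA$ and put the remaining mass on $k(x|x,z)$. This is a relabelling. So the links are the edges, and we may take $k_0=1/2$.

Every induced subgraph has at most $\iota$ components, so $\Gamma(W)\le\log\iota$. With probability $1/2$ the output $Y$ is pure noise. So the uniform law on a largest independent set gives $\Gamma(W)\ge\frac12\log\iota$. Take $\tau=N^{-3}$ and $\gamma=2^{-N-3}N^{-24}$. Then~\eqref{eq:range} holds, $\xi\le1$, and $W^\gamma$ can be written down in polynomial time. By~\eqref{eq:bounds} and~\eqref{eq:explicit},
\[
\tfrac12\log\iota\le\Ctwo(W^\gamma)/\gamma\le\log\iota+1.
\]
For every $\eta>0$, it is NP-hard to distinguish $\iota\le N^\eta$ from $\iota\ge N^{1-\eta}$~\cite{zuck}. The corollary follows.

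\section{Concluding Remarks and Discussion}\label{sec:conc}

Wiretapped commitment and key agreement draw on different properties of a channel. To rule out a key, it is enough that Eve's view is less noisy than some variable that decouples Alice from Bob. A signed combination of her outputs can certify this. To break binding in the same way, Alice must actually sample that variable, and this needs nonnegative coefficients. The channels between these two conditions carry bound information and support commitment.

Several questions remain open. We have not determined $\Ctwo(W^\gamma)$ at a fixed $\gamma$ for general channels with linked inputs, including the untapped case $\gamma=1$. Corollary~\ref{cor:np} shows that no general answer can be evaluated efficiently unless $\mathrm{P}=\mathrm{NP}$. We also do not know whether~\eqref{eq:slope} remains true when Eve can collude only after the commit phase. Finally, it would be interesting to extend Theorem~\ref{thm:dich} to channels that are not regular.

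\appendix

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Perturb a positive input law $Q$ in a direction $\delta$ whose entries sum to zero. Let $Q_J$ and $\delta_J$ be their images under the channel to $J$, omitting outputs that never occur. In nats, the second derivative of $H(J)$ in this direction is $-F_J$, where
\[
F_J=\sum_j\delta_J(j)^2/Q_J(j).
\]
Define $\delta_E$ and $F_E$ in the same way. Take $f=\delta_J/Q_J$, so that $\Var_Qf=F_J$, and let $\psi$ be given by the hypothesis. By the Cauchy--Schwarz inequality,
\begin{align*}
F_J&=\sum_j\delta_J(j)f(j)=\sum_e\delta_E(e)\psi(e)\\
&\le\sqrt{F_E\Var_Q\psi}\le\sqrt{F_EF_J}.
\end{align*}
So $F_J\le F_E$, and $H(E)-H(J)$ is concave in $Q$. By continuity it is concave on the closed simplex. Jensen's inequality, applied to the input laws given $D$, yields $I(D;J)\le I(D;E)$.

\subsection{Proof of Lemma~\ref{lem:J}}\label{app:J}

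For each pair $x\ne x'$, choose $\mu_{xx'}=\mu_{x'x}\in\Lambda_x\cap\Lambda_{x'}$. There are real coefficients $c_{xx'}(z)$ with
\[
\mu_{xx'}(y)=\sum_zc_{xx'}(z)W(y,z|x).
\]
If all pairs of convex hulls meet, choose $\mu_{xx'}\in\Delta_x\cap\Delta_{x'}$ and take the coefficients to be nonnegative. Put
\[
r_{xx'}(y)=\mu_{xx'}(y)/W_x(y)=\bbE[c_{xx'}(Z)|x,y]>0.
\]
Let $r_0$ be the minimum of the $r_{xx'}(y)$, and let $c_0$ be the maximum of the $|c_{xx'}(z)|$. Set $\eta=r_0/(4Nc_0^2)$. Since $r_0\le c_0$, we have $\eta Nc_0\le1/4$.

Given $(X,Y)=(x,y)$, let $J$ be the unordered pair $\{x,x'\}$ with probability $\eta r_{xx'}(y)$, for each $x'\ne x$. Otherwise let $J=x$. The probability of $(J,Y)=(\{x,x'\},y)$ is $\eta\mu_{xx'}(y)$ under both $x$ and $x'$. The value $J=x$ occurs only under $x$. This proves (i). When the coefficients are nonnegative, the same channel results from outputting $\{x,x'\}$ with probability $\eta c_{xx'}(Z)$. This proves the last claim of the lemma.

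For (ii) we apply Lemma~\ref{lem:var}. Fix $Q$ and $f$. Put
\[
d_{xx'}=f(\{x,x'\})-f(x),\qquad s_x=\sum_{x'\ne x}d_{xx'}^2,
\]
and $\bar s=\bbE_Qs_X$. Define
\[
\psi_0(x,z)=f(x)+\eta\sum_{x'\ne x}c_{xx'}(z)d_{xx'}.
\]
Then $\psi_0(X,Z)$ and $f(J)$ have the same mean given $(x,y)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Var(f|x,y)&\ge\Big(1-\eta\sum_{x'}r_{xx'}(y)\Big)\eta\sum_{x'}r_{xx'}(y)d_{xx'}^2\\
&\ge\eta r_0s_x/2,\\
\Var(\psi_0|x,y)&\le\eta^2Nc_0^2s_x=\eta r_0s_x/4.
\end{align*}
The law of total variance gives
\begin{equation}\label{eq:save}
\Var_Q\psi_0\le\Var_Qf-\eta r_0\bar s/4.
\end{equation}

Next we show that this saving is a fixed fraction of $\Var_Qf$. Let $a$ be a most likely input under $Q$, so that $s_a\le N\bar s$. For $x\ne a$ we have $f(x)-f(a)=d_{ax}-d_{xa}$. Hence $(f(J)-f(a))^2\le3(2s_X+s_a)$, and
\[
\Var_Qf\le3(2+N)\bar s\le6N\bar s.
\]
With $\gamma_0=\eta r_0/(24N)$, the bound~\eqref{eq:save} becomes
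\[
\Var_Q\psi_0\le(1-\gamma_0)\Var_Qf.
\]

Finally, let $m=\bbE_Qf$. Set $\psi(E)=m$ if $\hat X=\bot$, and otherwise
\[
\psi(E)=m+\frac{\psi_0(\hat X,Z)-m}{1-\gamma}.
\]
Then $\psi$ has the required conditional means. For $\gamma\le\gamma_0$,
\[
\Var_Q\psi=\frac{\Var_Q\psi_0}{1-\gamma}\le\Var_Qf.
\]
The constant $\gamma_0$ depends on neither $Q$ nor $f$, so (ii) follows.

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Consider the linear program that maximizes
\[
\sum_{x,a\in\cA}\sum_zW(z|x)k(a|x,z)\one\{\varphi(a)\ne\varphi(x)\}
\]
over relabellings $k$ on $\cA$. Its value is zero, by the definition of $\varphi$. Dualize the constraints~\eqref{eq:relabel}. Strong duality gives vectors $u^0_a$ such that the numbers
\[
b^0(x,z)=\max_{a\in\cA}\big[\ip{u^0_a}{\pi_{x,z}}+\one\{\varphi(a)\ne\varphi(x)\}\big],
\]
which we define for all $x\in\cX$, satisfy
\[
\sum_{x\in\cA}\sum_zW(z|x)b^0(x,z)=\sum_{x\in\cA}\ip{u^0_x}{W_x}.
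\]
For $x\in\cA$ we have $b^0(x,z)\ge\ip{u^0_x}{\pi_{x,z}}$. So the last equality holds separately for each $x\in\cA$.

By linear independence, there is a vector $g$ such that $\ip{g}{W_x}=\sum_zW(z|x)b^0(x,z)$ for every $x\in\cX$. Then $u_a=u^0_a-g$ and $b(x,z)=b^0(x,z)-\ip{g}{\pi_{x,z}}$ satisfy~\eqref{eq:means} and~\eqref{eq:gap}.

\end{document}
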